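# When Gap-Based Learning Drives Uniform-Price Revenue to Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning bidders often pay little in uniform-price auctions (UPAs). Galgana, Golrezaei, and Teng prove that forgiving gap-based algorithms (GBAs) cannot converge to a positive-revenue pure Nash equilibrium when valuations are generic and every bidder can secure a unit. They leave mixed and correlated limits open. We give an exact criterion for all limits and all valuations. If every bidder can secure a unit, a limit has zero revenue if and only if no bidder has a best response that buys fewer units. With two bidders, this is equivalent to the allocation being deterministic. For pure limits, we show that genericity alone suffices.

We also prove that revenue vanishes from every initialization in an explicit class of markets. There, Hedge with learning rate $t^{-\alpha}$ raises $O(T^\alpha)$ revenue in $T$ rounds, and this rate is tight. No such guarantee holds in all markets: for an open set of valuations and initializations, Hedge converges in time average to a mixed equilibrium with positive revenue.

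**Key words:** gap-based learning; uniform-price auctions; demand reduction; equilibrium selection

## 1. Introduction

Emission permits, electricity, and government debt are sold in repeated multi-unit auctions. When all winners pay the highest rejected bid, a bidder's losing bids can raise the price of the units it wins. The resulting game has equilibria at many prices, so the seller's revenue depends on which of them the bidders learn to play.

Galgana, Golrezaei, and Teng [5] study this selection problem with gap-based algorithms (GBAs), a class that includes Hedge. Their main UPA theorem [5, Theorem 5] assumes that valuations are *generic* and that every bidder is *non-spectating*, meaning that it can secure a unit. It states that forgiving GBA dynamics cannot converge to a pure Nash equilibrium (PNE) with positive revenue. Two issues remain.

1. **Limits are rarely pure.** Under the same assumptions, once some value exceeds two bid increments, no zero-revenue PNE is a limit either (Corollary 2). An explanation of low revenue must therefore cover mixed Nash equilibria (MNEs) and correlated distributions, which [5] leaves open.
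2. **Dynamics need not converge.** Excluding some limits does not bound the revenue collected along a trajectory.

This leads to our research question:

*When does gap-based learning drive the revenue of a uniform-price auction to zero?*

### 1.1. Contributions

**Contribution 1: A characterization of zero-revenue limits.** Theorem 1 covers every limit of forgiving GBA dynamics and assumes no genericity. With non-spectating bidders, revenue is positive exactly when some bidder has a best response that buys fewer units. With two such bidders, it is positive exactly when the allocation is random. Theorem 5 of [5] follows without its non-spectating assumption. For two bidders, it also follows without genericity.

**Contribution 2: Convergence to zero revenue.** Theorem 2 does not assume that bids converge. It shows that revenue vanishes whenever the allocation settles quickly. In *separated* markets, algorithms such as Hedge settle the allocation from every initialization, and cumulative revenue is $O(T^\alpha)$. Here $\alpha$ is the algorithms' tolerance exponent. This rate is tight (Proposition 3).

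**Contribution 3: Positive-revenue limits.** Theorem 3 shows that Hedge can robustly converge to a positive-revenue MNE under all the assumptions of [5, Theorem 5]. This answers the question left open there. Proposition 4 shows that several hypotheses of our positive results cannot be relaxed.

### 1.2. Related work

We discuss learning-based refinements first and multi-unit auctions second. Table 1 compares our results with the closest work.

| Question | Galgana, Golrezaei, and Teng [5] | This work |
|---|---|---|
| Limits covered | Pure | Pure, mixed, and correlated |
| Assumptions for pure limits | Generic and non-spectating | Generic; or two non-spectating bidders |
| Vanishing revenue | Observed in simulations | Proved in separated markets, at a tight rate |
| Positive-revenue MNE limits | Open | Occur robustly under Hedge |

**Table 1.** Revenue results for GBA dynamics in UPAs.

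**1.2.1. Equilibrium refinements and stability.** Kolumbus and Nisan [6] show that limits of mean-based no-regret dynamics avoid actions that are weakly dominated against the opponent's support. Our Proposition 1 extends the substitute argument of [5, Theorems 3 and 4] to joint supports. Weibull [12] and Mertikopoulos and Sandholm [9] show that either a weakly dominated action dies out or the profiles that punish it do. The proof of Theorem 2(ii) uses a quantitative form of that idea. Only strict equilibria are asymptotically stable under follow-the-regularized-leader (FTRL) dynamics [11]. This is consistent with Theorem 3, which concerns time averages.

**1.2.2. Multi-unit auctions.** Demand reduction is a classical feature of UPA equilibria [1, 10]. Brânzei et al. [2] show that core-stable bid profiles have price zero when bidders outnumber units. Galgana and Golrezaei [4] compare payment rules by simulating learning dynamics. For one item and two bidders, [6] shows that multiplicative weights yields a price below the second value. We use the modularity of auction payoffs in a bidder's own bids, which is due to McAdams [7, 8] and is applied to pay-as-bid auctions in [5].

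## 2. Preliminaries

We use the model of [5].

**Notation.** Let $[x]^+=\max\{x,0\}$. We write $x_t\lesssim y_t$ if $x_t\le Cy_t$ for all large $t$, and $x_t\asymp y_t$ if the reverse also holds. Constants may depend on the game, the algorithms, and the initialization, but not on time. Vectors are compared coordinatewise.

**Static game setting.** There are $N\ge2$ players with finite action sets $\mathcal A^n$ and payoffs $u^n$. A joint distribution $\mathbf p$ has support $\mathrm{Supp}(\mathbf p)$ and opponent marginals $\mathbf p^{-n}$. The *static gap* of an action is
$$\delta^n(a;\mathbf p)=\max_b u^n(b,\mathbf p^{-n})-u^n(a,\mathbf p^{-n}).$$
Let $B^n=\{a:\delta^n(a;\mathbf p)=0\}$ be the set of best responses, and let $B^{-n}=\prod_{i\ne n}B^i$. The *regret* of $\mathbf p$ is $\max_{n,b}\{u^n(b,\mathbf p^{-n})-u^n(\mathbf p)\}$. A coarse correlated equilibrium (CCE) is a distribution with nonpositive regret, and an MNE is a product CCE.

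**Repeated game setting.** In round $t\ge1$, players independently use mixed strategies $p_t^n$, whose product is $\mathbf p_t$. Given finite priors $U_0^n$, cumulative utilities and *dynamic gaps* are
$$U_t^n(a)=U_0^n(a)+\sum_{\tau<t}u^n(a,\mathbf p_\tau^{-n}),\qquad \Delta_t^n(a)=\max_bU_t^n(b)-U_t^n(a).$$
The dynamics *converge* to $\mathbf p$ if $T^{-1}\sum_{t\le T}\mathbf p_t\to\mathbf p$. In that case, linearity gives
$$\Delta_t^n(a)/t\to\delta^n(a;\mathbf p).\tag{1}$$

### 2.1. Gap-Based Algorithms

**Definition 1 (GBAs and forgiveness [5]).** Player $n$ runs a GBA with tolerance exponent $\alpha_n\in(0,1)$ if $p_t^n(a)\asymp\gamma_t^n(\Delta_t^n(a))$ for nonincreasing functions $\gamma_t^n:\mathbb R_+\to[0,1]$ with two properties:

- $\gamma_t^n(y_t)\asymp1$ whenever $y_t\lesssim t^{\alpha_n}$;
- $\gamma_t^n(y_t)\to0$ whenever $y_t/t^{\alpha_n}\to\infty$.

The dynamics are *$n$-forgiving* if $\sum_{\tau<t}\gamma_\tau^i(\kappa\tau)\lesssim t^{\alpha_n}$ for all $i\ne n$ and $\kappa>0$. They are *forgiving* if this holds for every $n$.

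We use exploration and pruning in the following forms.

- **(E)** For every $K$ there is $\eta>0$ such that, for large $t$, $\Delta_t^n(a)\le Kt^{\alpha_n}$ implies $p_t^n(a)\ge\eta$.
- **(P)** For every $\varepsilon>0$ there is $K$ such that, for large $t$, $\Delta_t^n(a)>Kt^{\alpha_n}$ implies $p_t^n(a)<\varepsilon$.

Property (E) follows by taking $y_t=Kt^{\alpha_n}$. If (P) failed, there would be times $t_1<t_2<\cdots$ with $\gamma^n_{t_k}(kt_k^{\alpha_n})$ bounded away from zero. The sequence equal to $kt^{\alpha_n}$ on $[t_k,t_{k+1})$ would then violate Definition 1.

By (1) and (P), every action used in a limit is a best response. This is the *support optimality* of [5, Theorem 1].

**Definition 2 (Light tails).** A GBA is *light-tailed* if $\gamma_t^n(y)=\varphi(y/t^{\alpha_n})$, where $\varphi$ is positive, nonincreasing, and integrable, and $\inf_x\varphi(x+1)/\varphi(x)>0$.

Hedge sets $p_t^n(a)\propto\exp(U_t^n(a)/t^{\alpha_n})$. It is light-tailed with $\varphi(x)=e^{-x}$, and it is always forgiving. The sensitivities in [5, Section 3] show that Tsallis FTRL and polynomial weights with exponent above one are also light-tailed.

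## 3. Small Gap Exploration: Restrictions on the Joint Support

A price depends on all bids at once, so we need to know which actions are played together. The results of this section hold in every finite game.

**Proposition 1 (Replacement).** *Let $n$-forgiving GBA dynamics converge to $\mathbf p$, and let $\mathbf a\in\mathrm{Supp}(\mathbf p)$. If $b\in\mathcal A^n$ earns at least as much as $a^n$ against every profile in $B^{-n}$, then $(b,\mathbf a^{-n})\in\mathrm{Supp}(\mathbf p)$.*

*Proof.* By (1) and forgiveness, opponent actions outside the sets $B^i$ have cumulative probability $O(t^{\alpha_n})$. Hence $U_t^n(a^n)-U_t^n(b)\le Ct^{\alpha_n}$ for some $C$.

Let $\mathbf p(\mathbf a)=2\varepsilon$. The rounds with $\mathbf p_t(\mathbf a)\ge\varepsilon$ have lower density at least $\varepsilon$. In all late such rounds, (P) gives $\Delta_t^n(a^n)\le Kt^{\alpha_n}$, so $\Delta_t^n(b)\le(K+C)t^{\alpha_n}$. By (E), $p_t^n(b)\ge\eta$, and therefore $\mathbf p_t(b,\mathbf a^{-n})\ge\eta\varepsilon$. Averaging gives $\mathbf p(b,\mathbf a^{-n})\ge\eta\varepsilon^2$. ∎

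GBAs can have linear regret [5, Proposition 1]. They nevertheless satisfy a useful weaker property. Fix a player $n$ and an action $s$, and let $g_t(a)=u^n(s,\mathbf p_t^{-n})-u^n(a,\mathbf p_t^{-n})$. The cumulative gains and losses from switching to $s$ are
$$G_T=\sum_{t\le T}\sum_ap_t^n(a)[g_t(a)]^+,\qquad L_T=\sum_{t\le T}\sum_ap_t^n(a)[-g_t(a)]^+.$$

**Proposition 2 (Gains and losses).** *If player $n$ runs a GBA, the following hold against any opponents.*

*(a) $\Delta_{T+1}^n(s)\lesssim1+L_T$.*

*(b) If $L_T=o(T)$, then $G_T=o(T)$. If the GBA is light-tailed, then $G_T\lesssim T^{\alpha_n}+L_T$.*

*(c) If $G_T=o(T)$ and $\Delta_T^n(s)=o(T)$, then $L_T=o(T)$.*

*Proof overview.* An action with zero dynamic gap is played with constant probability. So $s$ can fall behind only by incurring losses that $L_T$ counts. If those losses are small, any action that keeps doing worse than $s$ is pruned. Appendix A gives the proof.

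**Corollary 1 (No one-sided deviations).** *Let GBA dynamics converge to $\mathbf p$, and let $d(\mathbf a)=u^n(s,\mathbf a^{-n})-u^n(\mathbf a)$. Suppose that $d\ge0$ on $\mathrm{Supp}(\mathbf p)$, or that $s\in B^n$ and $d\le0$ on $\mathrm{Supp}(\mathbf p)$. Then $d=0$ on $\mathrm{Supp}(\mathbf p)$.*

*Proof.* By convexity and independence within each round,
$$G_T\le\sum_{t\le T}\mathbb E_{\mathbf p_t}[d]^+,\qquad L_T\le\sum_{t\le T}\mathbb E_{\mathbf p_t}[-d]^+,\qquad G_T-L_T=\sum_{t\le T}\mathbb E_{\mathbf p_t}d.\tag{2}$$
In the first case $L_T=o(T)$, and Proposition 2(b) applies. In the second case $G_T=o(T)$, and Proposition 2(c) applies by (1). In both cases $\mathbb E_{\mathbf p}d=0$, and $d$ has one sign on the support. ∎

## 4. Uniform-Price Auctions: The Zero-Revenue Limits

### 4.1. Auction format

There are $M$ identical units. Bidder $n$ has marginal values $v_1^n\ge\dots\ge v_M^n>0$ and *caps* $c_j^n=\lceil v_j^n\rceil-1$. An action is a nonincreasing integer vector $b$ with $0\le b\le c^n$. We set $b_{M+1}=0$.

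Bids are ranked by amount. Ties favor the lower bidder index and then the lower unit index. The top $M$ bids win, and each winning bid pays the highest losing bid. Utility is value minus payment. We write $x_n(\mathbf a)$ for the number of units that bidder $n$ wins, and $\mathrm{REV}(\mathbf p)$ for $M$ times the expected price. The price is zero exactly when at most $M$ bids are positive.

Bidder $n$ is *non-spectating* if $x_n(\mathbf c)\ge1$. Valuations are *generic* if no bidder is indifferent, against a pure opponent profile, between two actions that win different numbers of units.

Fix $\mathbf a^{-n}$. Let $z_j$ be the $(M-j+1)$-th highest-ranked opposing bid, and put $z_0=0$. The rules give two facts. The second slightly extends [5, Lemma 2].

- **(F1)** The bid $b_j$ wins if and only if it outranks $z_j$. If bidder $n$ wins $k\ge1$ units, the price is $\max\{z_k,b_{k+1}\}$. The quantity $x_n$ is nondecreasing in $n$'s bids and nonincreasing in opposing bids. The price is nondecreasing in all bids.
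- **(F2)** Raising winning bids and lowering losing bids preserves the set of winning bids and does not raise the price. If no losing bid changes, neither does the price.

**Lemma 1 (Least best response; cf. [7, 8]).** *For every $\mathbf p$, the set $B^n$ has a least element $\underline b^n$.*

*Proof.* We claim that
$$u^n(b,\mathbf a^{-n})=\sum_{j=1}^M\Big(\mathbf 1\{b_j\text{ outranks }z_j\}(v_j^n-z_j)-(j-1)\big(\min\{b_j,z_j\}-\min\{b_j,z_{j-1}\}\big)\Big).\tag{3}$$
Suppose that $b$ wins $k$ units. The first $k$ terms telescope to $\sum_{j\le k}v_j^n-kz_k$. Term $k+1$, if present, equals $-k[b_{k+1}-z_k]^+$. Later terms vanish because $b_j\le b_{j-1}\le z_{j-1}$. Thus (F1) gives (3).

Each term involves one coordinate of $b$. So the payoffs of two actions have the same sum as the payoffs of their coordinatewise minimum and maximum, which are both feasible. The minimum of two best responses is therefore a best response. ∎

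### 4.2. The characterization

**Definition 3 (Free reduction).** Bidder $n$ has a *free reduction* at $\mathbf p$ if some $b\in B^n$ satisfies
$$\mathbb E_{\mathbf a\sim\mathbf p}\,x_n(b,\mathbf a^{-n})<\mathbb E_{\mathbf a\sim\mathbf p}\,x_n(\mathbf a).$$

**Theorem 1 (Zero-revenue limits).** *Consider a UPA with arbitrary valuations. Suppose that forgiving GBA dynamics converge to a possibly correlated distribution $\mathbf p$.*

*(i) If no bidder has a free reduction, then the allocation is a constant $\mathbf m$ on $\mathrm{Supp}(\mathbf p)$, and the price is zero with positive probability. Moreover, every bidder with $m_n\ge1$ bids zero on all units after the $m_n$-th.*

*(ii) If all bidders are non-spectating, then $\mathrm{REV}(\mathbf p)=0$ if and only if no bidder has a free reduction.*

*(iii) If there are two bidders, both non-spectating, then $\mathrm{REV}(\mathbf p)=0$ if and only if the allocation is constant on $\mathrm{Supp}(\mathbf p)$.*

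*Proof overview.* Without free reductions, even the least best responses outrank all opposing losing bids in the support. Setting losing bids to zero is then harmless against every profile of best responses. Proposition 1 applies this change one bidder at a time and produces a zero-price profile in the joint support. Against that profile, a winner's positive losing bid is strictly costly. The converse in (ii) applies Corollary 1 to the least best response.

For (iii), Corollary 1 shows that the two bidders' highest losing bids must always be equal. At the highest price in the support, we show that bidder 1 can safely lower its losing bids by one. Proposition 1 then breaks the equality. Appendix B gives the full proof.

**Corollary 2 (Pure limits).** *Consider forgiving GBA dynamics in a UPA.*

*(i) If valuations are generic, no positive-revenue pure profile is a limit.*

*(ii) The same holds for two non-spectating bidders with arbitrary valuations.*

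*(iii) If valuations are generic, all bidders are non-spectating, and some $v_1^n>2$, then no pure profile is a limit.*

*Proof.* Let $\mathbf a$ be a pure limit with allocation $\mathbf m$. Each $a^i$ is a best response, so genericity excludes free reductions. Theorem 1(i) gives (i), and Theorem 1(iii) gives (ii).

In (iii), the price is zero by (i). Each $m_i\ge1$, since otherwise $c^i$ would be a profitable deviation. By genericity, every action in $B^i$ wins $m_i$ units against $\mathbf a^{-i}$. It must do so at price zero, so it has at most $m_i$ positive bids.

For $k\in\{1,2\}$, consider the action $(k,\min\{a_2^n,1\},\dots,\min\{a_M^n,1\})$. When it faces a profile in $B^{-n}$, at most $M$ bids are positive, so all positive bids win at price zero. It therefore earns at least as much as $a^n$. Proposition 1 puts both of these actions in the support, a contradiction. ∎

**Example: A free reduction.** Let $M=3$ and $v^1=v^2=(2,2,1)$. Bidder 1's three actions earn the same payoff against each opposing action, so Hedge eventually weights them equally. Bidder 2 then earns $0$, $2$, or $3$ by submitting zero, one, or two positive bids. From every prior, Hedge thus converges to a limit with a random allocation, in which the price is one with probability $1/3$.

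## 5. Convergence to Zero Revenue

We now drop the assumption that the dynamics converge. Define cumulative revenue and cumulative departures from an allocation $\mathbf m$ by
$$\mathrm{REV}_T=\sum_{t\le T}\mathrm{REV}(\mathbf p_t),\qquad R_T(\mathbf m)=\sum_{t\le T}\Pr_{\mathbf a\sim\mathbf p_t}\big(\mathbf x(\mathbf a)\ne\mathbf m\big).$$
Let $\mathbf m^*=\mathbf x(\mathbf c)$, the allocation that is efficient for the rounded values $\mathbf c$. Let $\zeta_n$ be the highest losing bid of $n$'s opponents at $\mathbf c$.

**Definition 4 (Separated market).** A UPA is *separated* if every bidder is non-spectating and $v^n_{m_n^*}>m_n^*\zeta_n$ for every $n$.

Every non-spectating market with $M=N$ is separated, because then $m_n^*=1$ and $v_1^n>c_1^n\ge\zeta_n$.

**Theorem 2 (Vanishing revenue).** *Suppose that all bidders run GBAs with a common tolerance exponent $\alpha$ and arbitrary priors.*

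*(i) If $R_T(\mathbf m)\lesssim T^\alpha$ for an allocation with every $m_n\ge1$, then $\mathrm{REV}_T=o(T)$. If the GBAs are also light-tailed, then $\mathrm{REV}_T\lesssim T^\alpha$.*

*(ii) If the market is separated and the GBAs are light-tailed, then $R_T(\mathbf m^*)\lesssim T^\alpha$ and $\mathrm{REV}_T\lesssim T^\alpha$.*

*Proof overview.* Consider bidding the cap on $m_n$ units and zero on the rest. Switching to this action can hurt only when the allocation differs from $\mathbf m$. By Proposition 2(a), every bidder therefore plays it with constant probability. Positive losing bids then have a constant cost, and Proposition 2(b) bounds their frequency. In a separated market, a bidder that wins fewer than $m_n^*$ units would have gained from a change that never hurts. Light tails limit how often this can happen. Appendix C gives the details and proves the following lower bound.

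**Proposition 3 (The rate is tight).** *There is a separated market with $N=M=2$ in which Hedge, with zero priors and any common exponent $\alpha$, has $\mathrm{REV}_T\asymp T^\alpha$.*

## 6. Positive-Revenue Limits

The example in Section 4 relies on an exact tie in payoffs. Mixed strategies can also create free reductions at generic valuations, and such limits can be robust.

**Theorem 3 (Hedge can sustain revenue).** *For $N=4$ and $M=6$, there is a nonempty open set of non-spectating valuations with the following property. For any tolerance exponents, Hedge converges from a nonempty open set of priors to an MNE with positive revenue.*

Almost all valuations are generic, so this set contains markets that meet every assumption of [5, Theorem 5].

*Proof overview.* Each bidder secures one unit, and two units are contested. Bidder 2 wants to bid high on them when bidder 4 does. Bidder 4 wants to bid high when bidder 2 does not. This matching-pennies game has a unique CCE, at which all other bidding patterns are strictly worse. Low regret keeps average play near that CCE, and pruning keeps the other patterns out. Appendix D.1 gives the construction.

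**Proposition 4 (A boundary instance).** *There is a three-bidder non-spectating market with integer values and $v^n_{m_n^*}\ge m_n^*\zeta_n$ for all $n$, in which $\mathbf c$ is a positive-revenue PNE. For any $0<\alpha<\alpha'<1$, some forgiving light-tailed GBAs with common exponent $\alpha$ converge to $\mathbf c$, with $R_T(\mathbf m^*)\lesssim T^{\alpha'}$.*

Appendix D.2 gives the proof. The instance has three consequences:

- Theorem 1(iii) and Corollary 2(ii) fail for three bidders.
- The exponent in the hypothesis of Theorem 2(i) cannot be increased.
- The strict inequality in Definition 4 cannot be made weak.

## 7. Conclusion

With non-spectating bidders, a limit of forgiving GBA dynamics raises revenue exactly when some bidder can buy less at no loss. In separated markets, light-tailed algorithms with a common tolerance drive revenue to zero from every initialization. In other markets, competition over quantities can sustain revenue even under Hedge.

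Our results use the expected-feedback model of [5]. Theorem 1 describes limits but does not assert that they exist, and Theorem 3 is local in the priors. We do not settle whether Theorem 1(iii) extends to more bidders under generic valuations.

## References

[1] Ausubel LM, Cramton P, Pycia M, Rostek M, Weretka M (2014) Demand reduction and inefficiency in multi-unit auctions. *Review of Economic Studies* 81(4):1366–1400.

[2] Brânzei S, Derakhshan M, Golrezaei N, Han Y (2023) Learning and collusion in multi-unit auctions. arXiv:2305.17402.

[3] Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

[4] Galgana R, Golrezaei N (2025) Learning in repeated multiunit pay-as-bid auctions. *Manufacturing & Service Operations Management* 27(1):200–229.

[5] Galgana R, Golrezaei N, Teng Y (2026) Gap-based learning in multi-unit markets. Working paper.

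[6] Kolumbus Y, Nisan N (2022) Auctions between regret-minimizing agents. *Proceedings of the ACM Web Conference 2022*, 100–111.

[7] McAdams D (2003) Isotone equilibrium in games of incomplete information. *Econometrica* 71(4):1191–1214.

[8] McAdams D (2006) Monotone equilibrium in multi-unit auctions. *Review of Economic Studies* 73(4):1039–1056.

[9] Mertikopoulos P, Sandholm WH (2016) Learning in games via reinforcement and regularization. *Mathematics of Operations Research* 41(4):1297–1324.

[10] Noussair C (1995) Equilibria in a multi-object uniform price sealed bid auction with multi-unit demands. *Economic Theory* 5(2):337–351.

[11] Vlatakis-Gkaragkounis EV, Flokas L, Lianeas T, Mertikopoulos P, Piliouras G (2020) No-regret learning and mixed Nash equilibria: They do not mix. *Advances in Neural Information Processing Systems* 33:1380–1391.

[12] Weibull JW (1995) *Evolutionary Game Theory* (MIT Press).

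# Appendix. Proofs and Additional Details

## A. Proof of Proposition 2

We first bound how far a sequence can move while it stays at the scale of the tolerance.

**Lemma 2 (Crossing bounds).** *Let $y_t\ge0$, let $\varphi:\mathbb R_+\to\mathbb R_+$ be nonincreasing and integrable, and let $K>0$. Then*
$$\sum_{t\le T}\varphi(y_{t+1}/t^\alpha)(y_{t+1}-y_t)\le T^\alpha\int_0^\infty\varphi,\tag{4}$$
$$\sum_{t\le T}\mathbf 1\{y_t\le Kt^\alpha\}(y_{t+1}-y_t)\ge-KT^\alpha.\tag{5}$$

*Proof.* Let $F_t(y)=\int_0^y\varphi(z/t^\alpha)\,dz$ and $F_0=0$. Monotonicity of $\varphi$ gives $F_t\ge F_{t-1}$ and
$$\varphi(y_{t+1}/t^\alpha)(y_{t+1}-y_t)\le F_t(y_{t+1})-F_t(y_t)\le\varphi(y_t/t^\alpha)(y_{t+1}-y_t).$$
The middle terms sum to $F_T(y_{T+1})-\sum_{t\le T}(F_t-F_{t-1})(y_t)$. This is at most $T^\alpha\int\varphi$, which proves (4). For $\varphi=\mathbf 1_{[0,K]}$, we have $F_t-F_{t-1}\le K(t^\alpha-(t-1)^\alpha)$. The same sum is then at least $-KT^\alpha$, which proves (5). ∎

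*Proof of Proposition 2.* We drop the player index.

**Step 1: the gap of $s$ has small total variation.** Let $h_t=\Delta_{t+1}(s)-\Delta_t(s)$. For every action $a$,
$$\Delta_{t+1}(a)-\Delta_t(a)=h_t+g_t(a).\tag{6}$$
Let $\ell_t$ maximize $U_t$. Applying (6) to $\ell_t$ and to $\ell_{t+1}$ gives
$$-g_t(\ell_t)\le h_t\le-g_t(\ell_{t+1}).$$
Gaps change by $O(1)$ per round. By (E), both actions therefore have probability at least some $\eta>0$ in every late round $t$. Hence
$$\sum_{t\le T}[h_t]^+\lesssim1+L_T,\qquad\sum_{t\le T}[-h_t]^+\lesssim1+G_T.$$
Since $\sum_{t\le T}h_t=\Delta_{T+1}(s)-\Delta_1(s)$ and gaps are nonnegative, we obtain (a), together with
$$\sum_{t\le T}|h_t|\lesssim1+L_T,\qquad\sum_{t\le T}|h_t|\lesssim1+G_T+\Delta_{T+1}(s).\tag{7}$$

**Step 2: proof of (b).** Fix $a$ and set $w_t=\varphi(\Delta_{t+1}(a)/t^\alpha)$. Here $\varphi$ is either $\mathbf 1_{[0,K]}$ or, for a light-tailed GBA, the function in Definition 2. In the first case $w_t\lesssim p_t(a)$ by (E). In the second case $w_t\asymp p_t(a)$. Apply (4) to $y_t=\Delta_t(a)$ and use (6) and (7):
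$$\sum_{t\le T}w_t[g_t(a)]^+\lesssim T^\alpha+\sum_{t\le T}|h_t|+\sum_{t\le T}w_t[-g_t(a)]^+\lesssim T^\alpha+L_T.$$
Summing over $a$ proves the light-tailed claim.

For a general GBA and any $\varepsilon>0$, property (P) gives $K$ with $p_t(a)\le w_t+\varepsilon$ for large $t$. If $L_T=o(T)$, then $\limsup G_T/T\le C\varepsilon$, where $C$ depends only on the game. Let $\varepsilon\to0$.

**Step 3: proof of (c).** Now set $w_t=\mathbf 1\{\Delta_t(a)\le Kt^\alpha\}$, so that $w_t\lesssim p_t(a)$. By (5), (6), and (7),
$$\sum_{t\le T}w_t[-g_t(a)]^+\le KT^\alpha+\sum_{t\le T}|h_t|+\sum_{t\le T}w_t[g_t(a)]^+=o(T).$$
The same use of (P) gives $L_T=o(T)$. ∎

## B. Proof of Theorem 1

Steps 1 and 2 prove (i), Steps 3 and 4 prove (ii), and Steps 5 and 6 prove (iii). By support optimality, $\underline b^n\le a^n$ for every $\mathbf a\in\mathrm{Supp}(\mathbf p)$. Hence
$$x_n(\underline b^n,\mathbf a^{-n})\le x_n(\mathbf a)\qquad\text{for all }\mathbf a\in\mathrm{Supp}(\mathbf p).\tag{8}$$
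Every best response is at least $\underline b^n$. So bidder $n$ has no free reduction exactly when (8) is always an equality.

**Step 1: without free reductions, the allocation is constant.** Fix $\mathbf a\in\mathrm{Supp}(\mathbf p)$ and let $\mathbf m=\mathbf x(\mathbf a)$. The action $\underline b^i$ wins $m_i$ units against $\mathbf a^{-i}$. If $m_i\ge1$, its $m_i$-th bid therefore outranks $z_{m_i}$, which is the highest-ranked losing bid of $i$'s opponents at $\mathbf a$. Consequently,
$$\text{for all }b\in B^i,\text{ the bids }b_1,\dots,b_{m_i}\text{ outrank }a_j^n\text{ whenever }n\ne i\text{ and }j>m_n.\tag{9}$$
Since $\underline b^n\le a^n$ for all $n$, it follows that $\mathbf x(\underline b^1,\dots,\underline b^N)=\mathbf m$. The left side does not depend on $\mathbf a$.

**Step 2: winners' losing bids are zero.** Let $\hat a^n$ be $a^n$ with every bid after the $m_n$-th set to zero. Suppose that $a^n$ faces a profile in $B^{-n}$. By (9), each bid $a_j^n$ with $j>m_n$ is outranked by $M-m_n$ opposing bids and $m_n$ own bids, so it loses. By (F2), $\hat a^n$ earns at least as much as $a^n$ throughout $B^{-n}$.

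Applying Proposition 1 for $n=1,\dots,N$ in turn gives $\hat{\mathbf a}\in\mathrm{Supp}(\mathbf p)$. This profile has at most $M$ positive bids, so its price is zero.

Suppose that $m_n\ge1$ and $a^n_{m_n+1}>0$. Against $\hat{\mathbf a}^{-n}$, both $a^n$ and $\hat a^n$ win $m_n$ units, but only $a^n$ pays a positive price. Since $\hat{\mathbf a}^{-n}\in\mathrm{Supp}(\mathbf p^{-n})\subseteq B^{-n}$, the action $\hat a^n$ is strictly better against $\mathbf p^{-n}$. This contradicts $a^n\in B^n$ and proves (i).

**Step 3: a constant allocation serves every non-spectating bidder.** Suppose that such a bidder wins nothing on $\mathrm{Supp}(\mathbf p)$. Switching to $c^n$ always wins at least one unit, at a price below the value of each unit won. The switch is thus strictly profitable on the whole support, contradicting Corollary 1.

Therefore, if all bidders are non-spectating and none has a free reduction, (i) shows that all losing bids are zero. Hence $\mathrm{REV}(\mathbf p)=0$.

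**Step 4: zero revenue excludes free reductions.** Let $\mathrm{REV}(\mathbf p)=0$. For each $\mathbf a\in\mathrm{Supp}(\mathbf p)$, the price is zero at $\mathbf a$, and hence at $(\underline b^n,\mathbf a^{-n})$. Values are positive, so $u^n(\underline b^n,\mathbf a^{-n})\le u^n(\mathbf a)$, with equality only if (8) is an equality. Corollary 1 with $s=\underline b^n$ forces equality. This proves (ii).

**Step 5: with two bidders, both set the price.** By (ii) and (i), zero revenue implies a constant allocation. Conversely, let $N=2$ and let the allocation be a constant $\mathbf m$. Step 3 gives $m_1,m_2\ge1$. Define
$$s^n=(c_1^n,\dots,c_{m_n}^n,0,\dots,0).\tag{10}$$
By (F2), switching to $s^n$ at a supported profile preserves the allocation and does not raise the price. By Corollary 1, it cannot lower the price either. After the switch, the price is the other bidder's highest losing bid. Hence
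$$a^1_{m_1+1}=a^2_{m_2+1}=\text{the price at }\mathbf a\qquad\text{for all }\mathbf a\in\mathrm{Supp}(\mathbf p).\tag{11}$$

**Step 6: the highest price is zero.** Let $\pi$ be the highest price on the support, attained at $\mathbf a$. Suppose that $\pi\ge1$. Let $J=\{j>m_1:a_j^1=\pi\}$, which contains $m_1+1$. We claim that
$$b_{M+1-j}\ne\pi\qquad\text{for all }b\in B^2\text{ and }j\in J.\tag{12}$$

Suppose instead that $b_k=\pi$, where $k=M+1-j\le m_2$. Form $b'$ by raising to $\pi+1$ each of $b_1,\dots,b_k$ that equals $\pi$. This action is feasible. Indeed, $a^2_{m_2}$ outranks bidder 1's bid of $\pi$, so $c^2_{m_2}\ge\pi+1$.

Compare $b'$ with $b$ using (3), against any supported action of bidder 1. For $r\le k$, the opposing bid $z_r$ is bidder 1's bid in position $M+1-r>m_1$. By (11), $z_{r-1}\le z_r\le\pi$. So the minimum terms in (3) do not change. The indicators weakly increase, and their coefficients $v_r^2-z_r$ are positive. Against $a^1$, the $k$-th indicator strictly increases, because $b_k$ loses the tie with $a_j^1$ and $b_k'$ wins. Thus $b'$ is strictly better against $\mathbf p^{-2}$. This contradicts $b\in B^2$ and proves (12).

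Now form $\tilde a^1$ from $a^1$ by lowering the bids in $J$ to $\pi-1$. Bidder 1's $j$-th bid wins against $b$ exactly when it is at least $b_{M+1-j}$. By (12), the change does not affect bidder 1's quantity against any $b\in B^2$. It also does not raise the price. Proposition 1 gives $(\tilde a^1,a^2)\in\mathrm{Supp}(\mathbf p)$, which contradicts (11). Hence $\pi=0$. ∎

## C. Vanishing-Revenue Proofs

### C.1. Proof of Theorem 2

**Part (i).** Define $s^n$ by (10). Let $d$, $G_T$, and $L_T$ refer to bidder $n$'s switch to $s^n$. By (F2), $d(\mathbf a)\ge0$ whenever $\mathbf x(\mathbf a)=\mathbf m$. So (2) gives $L_T\lesssim T^\alpha$. By Proposition 2(a) and (E), there is $\eta>0$ such that $p_t^n(s^n)\ge\eta$ for all $n$ and all large $t$.

Suppose that $\mathbf x(\mathbf a)=\mathbf m$, $\mathbf a^{-n}=\mathbf s^{-n}$, and $a^n_{m_n+1}>0$. The switch then lowers the price from at least one to zero, so $d(\mathbf a)\ge1$. Hence, for a constant $C$ and every profile $\mathbf a$,
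$$d(\mathbf a)\ge\mathbf 1\{a^n_{m_n+1}>0,\ \mathbf a^{-n}=\mathbf s^{-n}\}-C\,\mathbf 1\{\mathbf x(\mathbf a)\ne\mathbf m\}.$$
Taking expectations, summing, and using (2) gives
$$\eta^{N-1}\sum_{t\le T}\Pr_{\mathbf p_t}\big(a^n_{m_n+1}>0\big)\le G_T+C\,R_T(\mathbf m)+O(1).$$
By Proposition 2(b), the right side is $o(T)$, and it is $O(T^\alpha)$ under light tails. A positive price requires $a^n_{m_n+1}>0$ for some $n$. Since prices are bounded, (i) follows.

**Part (ii).** Fix a bidder $n$ and an action $a$, and write $k=m_n^*$. Let $a'$ raise the first $k$ bids of $a$ to their caps. Against a profile where $a$ wins at least $k$ units, (F2) shows that $a'$ earns the same payoff.

Suppose that $a$ wins fewer than $k$ units. The bid $c_k^n$ wins against $\mathbf c^{-n}$, and hence against every profile. The bid $a_{k+1}$ still loses. So $a'$ wins exactly $k$ units. Since $a_{k+1}\le a_k\le z_k$, the new price is $z_k\le\zeta_n$. The gain from $a'$ is therefore at least $\kappa=v_k^n-k\zeta_n>0$.

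Let $r_t$ be the probability that $a$ wins fewer than $k$ units against $\mathbf p_t^{-n}$, and let $y_t=\kappa\sum_{\tau<t}r_\tau$. Then
$$\Delta_t^n(a)\ge U_t^n(a')-U_t^n(a)\ge y_{t+1}-O(1).$$
Light tails give $p_t^n(a)\lesssim\varphi(y_{t+1}/t^\alpha)$. By (4), $\sum_{t\le T}p_t^n(a)r_t\lesssim T^\alpha$.

Whenever the allocation differs from $\mathbf m^*$, some bidder $n$ wins fewer than $m_n^*$ units. Summing over bidders and actions gives $R_T(\mathbf m^*)\lesssim T^\alpha$. Part (i) gives the revenue bound. ∎

### C.2. Proof of Proposition 3

Let $v^1=(3/2,1/2)$ and $v^2=(3/2,3/2)$. Both bidders are non-spectating and $M=N$, so Theorem 2 gives the upper bound.

Let $Y_t=\sum_{\tau<t}p_\tau^2((1,1))$. For bidder 1, the action $(1,0)$ earns $1/2$ more than $(0,0)$ against $(1,1)$, and the same otherwise. Its probability is therefore
$$q_t=\big(1+e^{-Y_t/(2t^\alpha)}\big)^{-1}\ge1/2.$$
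The profile $((1,0),(1,1))$ has revenue two, so $\mathrm{REV}_T\ge Y_{T+1}$.

For bidder 2, the action $(1,0)$ strictly dominates $(0,0)$. The action $(1,1)$ earns $3/2-5q_t/2\ge-1$ more than $(1,0)$.

Suppose that $Y_{T+1}/T^\alpha\to0$ along a subsequence. Along it, $q_t\to1/2$ uniformly on $[T/20,T]$. Throughout $[T/2,T]$, the cumulative lead of $(1,1)$ is then at least
$$\big(\tfrac14-o(1)\big)\tfrac{9T}{20}-\tfrac T{20}>0.$$
So $(1,1)$ has probability at least $1/3$ in those rounds. This gives $Y_{T+1}\ge T/6$, a contradiction. ∎

## D. Positive-Revenue Constructions

### D.1. Proof of Theorem 3

Let $M=6$ and
$$v^1=(\tfrac72),\qquad v^2=(\tfrac72,\tfrac{11}4,\tfrac{11}4),\qquad v^3=(\tfrac72,\tfrac74),\qquad v^4=(\tfrac72,\tfrac94,\tfrac94),$$
with all unlisted values equal to $1/2$. The caps are $(3)$, $(3,2,2)$, $(3,1)$, and $(3,2,2)$, followed by zeros. A first bid of 3 always wins, so all bidders are non-spectating.

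Call an action *safe* if its first bid wins against the opponents' caps, and hence against every profile. Call the bids after the first its *tail*. If all bidders play safe actions, the top two tail bids win and the third sets the price. Payoffs then depend only on tails. We abbreviate the tail $(1,0,\dots,0)$ of bidder 2 or 4 as $10$, and similarly for other tails.

Let $E^n$ be the set of safe actions with the following tails: zero for bidder 1; $10$ or $22$ for bidder 2; a single 1 for bidder 3; and $00$ or $22$ for bidder 4. Let $E=\prod_nE^n$.

**Step 1: all CCEs on $E$ have the same tail distribution.** Table 2 lists the payoffs of safe actions against $E$, with the first unit's value subtracted.

| Own tail | 00 | 10 | 11 | 20 | 21 | 22 |
|---|---|---|---|---|---|---|
| Bidder 2, when bidder 4 plays 00 | 0 | 11/4 | 5/2 | 11/4 | 5/2 | 5/2 |
| Bidder 2, when bidder 4 plays 22 | −1 | −1 | −1 | −5/4 | −5/4 | −1/2 |
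| Bidder 2, expected under $q$ | −1/3 | **3/2** | 4/3 | 17/12 | 5/4 | **3/2** |
| Bidder 4, when bidder 2 plays 10 | 0 | −1 | −1 | 1/4 | 1/4 | 3/2 |
| Bidder 4, when bidder 2 plays 22 | −1 | −1 | −1 | −2 | −2 | −2 |
| Bidder 4, expected under $q$ | **−3/5** | −1 | −1 | −11/10 | −11/10 | **−3/5** |

**Table 2.** Tail payoffs. The distribution $q$ is derived below.

Write $H$ for the tail $22$ and $L$ for the other tail in $E^2$ or $E^4$. Let $q_{LL},q_{LH},q_{HL},q_{HH}$ be the tail probabilities of a CCE supported on $E$, with bidder 2 listed first. The deviations of these two bidders to $H$ and $L$ give
$$\theta_1q_{LL}\ge\theta_2q_{LH},\qquad\theta_3q_{LH}\ge\theta_4q_{HH},\qquad\theta_2q_{HH}\ge\theta_1q_{HL},\qquad\theta_4q_{HL}\ge\theta_3q_{LL},$$
where $(\theta_1,\theta_2,\theta_3,\theta_4)=(1/4,1/2,3/2,1)$ are payoff differences from Table 2. Chaining them yields
$$q_{LL}\ge\frac{\theta_2}{\theta_1}q_{LH}\ge\frac{\theta_2\theta_4}{\theta_1\theta_3}q_{HH}\ge\frac{\theta_4}{\theta_3}q_{HL}\ge q_{LL}.$$
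All four are therefore equalities. So $q$ is the product distribution in which bidder 2 plays $H$ with probability $\theta_3/(\theta_3+\theta_4)=3/5$, and bidder 4 does so with probability $\theta_1/(\theta_1+\theta_2)=1/3$.

The price is $0$, $1$, or $2$ with probabilities $4/15$, $8/15$, and $1/5$. Expected revenue is $28/5$.

**Step 2: the best responses are exactly $E^n$.** Consider any distribution on $E$ with tail distribution $q$. Table 2 handles the safe actions of bidders 2 and 4. Bidder 1 has only one tail. Relative to a zero tail, bidder 3's tail gains $7/4$ at $LL$, loses $1$ at $HL$, and changes nothing otherwise. Its expected advantage is $\frac4{15}\cdot\frac74-\frac25=\frac1{15}>0$.

An unsafe action wins nothing when the opponents play safe actions with tails at their caps. Otherwise, (F2) would show that it still wins after their first bids are raised to 3, making it safe. This event has probability at least $q_{HH}>0$. Raising the action's first bid to 3 gives positive utility on this event and never hurts. So no unsafe action is a best response.

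Let $\mathbf p^*$ have tail distribution $q$ and be uniform among the profiles in $E$ with given tails. It is a product distribution, and hence an MNE.

For all nearby valuations, the caps and safe actions are unchanged, and the payoffs and $q$ vary continuously. Steps 1 and 2 therefore remain valid, and revenue remains positive. Fix any such valuation.

By compactness and Steps 1 and 2, there are $\varepsilon,\kappa>0$ with the following property. If a distribution $\mu$ has regret at most $\varepsilon$ and $\mu(E)\ge1-\varepsilon$, then
$$\delta^n(a;\mu)\ge\kappa\qquad\text{for all }n\text{ and }a\notin E^n.\tag{13}$$

**Step 3: regret stays small.** For a large $t_0$, take any priors with $|U_0^n(a)-t_0u^n(a,\mathbf p^{*,-n})|<1$ for all $n$ and $a$. These priors form an open set. Put
$$S_t=t_0+t-1,\qquad\mu_t=\frac1{S_t}\Big(t_0\mathbf p^*+\sum_{\tau<t}\mathbf p_\tau\Big).$$
Then $|U_t^n(a)-S_tu^n(a,\mu_t^{-n})|<1$.

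We use the standard potential argument for Hedge [3]. Let
$$\Phi_t(U)=t^{\alpha_n}\log\Big(|\mathcal A^n|^{-1}\sum_ae^{U(a)/t^{\alpha_n}}\Big).$$
This is nonincreasing in $t$ by the power-mean inequality. It lies between $\max U-t^{\alpha_n}\log|\mathcal A^n|$ and $\max U$. Hoeffding's lemma gives $\Phi_t(U_{t+1}^n)-\Phi_t(U_t^n)\le u^n(\mathbf p_t)+O(t^{-\alpha_n})$. Summing yields
$$\max_aU_t^n(a)\le\max_aU_0^n(a)+\sum_{\tau<t}u^n(\mathbf p_\tau)+C(t^{\alpha_n}+t^{1-\alpha_n}),$$
where $C$ does not depend on the priors.

Since $\mathbf p^*$ is an MNE, $\max_aU_0^n(a)\le t_0u^n(\mathbf p^*)+1$. Thus $\mu_t$ has regret at most
$$\max_n\frac{2+C(t^{\alpha_n}+t^{1-\alpha_n})}{S_t}.$$
For large $t_0$, this is at most $\varepsilon$ for every $t$. It also tends to zero as $t\to\infty$.

**Step 4: play stays in $E$ and converges.** Suppose that $\mathbf p_\tau(E)\ge1-\varepsilon$ for all $\tau<t$. Then (13) applies to $\mu_t$. Every $a\notin E^n$ therefore has $\Delta_t^n(a)\ge\kappa S_t-2$, and
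$$p_t^n(a)\le\exp\big(2-\kappa S_t^{1-\alpha_n}\big).$$
For large $t_0$, this gives $\mathbf p_t(E)\ge1-\varepsilon$. By induction the bound holds in every round, so actions outside the sets $E^n$ have finite total probability.

Every accumulation point of average play is thus a CCE supported on $E$, and it has tail distribution $q$. Two actions in $E^n$ with the same tail earn equal payoffs against $E$. Their cumulative utilities therefore differ by $O(1)$, and the ratio of their probabilities tends to one. The only accumulation point is $\mathbf p^*$. ∎

### D.2. Proof of Proposition 4

Let $M=6$ and
$$v^1=(2,1,1,1,1,1),\qquad v^2=(2,2,2,1,1,1),\qquad v^3=(3,3,3,2,1,1).$$
Omitting zeros, the caps are $(1)$, $(1,1,1)$, and $(2,2,2,1)$. At $\mathbf c$, the allocation is $\mathbf m^*=(1,2,3)$ and the price is one. Every $\zeta_n$ equals one, so $v^n_{m_n^*}\ge m_n^*\zeta_n$.

**Step 1: best responses to $\mathbf c$.** Bidder 1 earns 1 from its cap and 0 from bidding zero. Bidder 2 earns $0,2,2,2$ with zero, one, two, or three positive bids. Bidder 3 earns $0,3,6$ with zero, one, or two positive bids. With more, it earns 6 if its first three bids equal 2, and 4 otherwise. Thus $\mathbf c$ is a PNE.

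Give a best response of bidder $n\in\{2,3\}$ the type $+$, $0$, or $-$ if it has $m_n^*+1$, $m_n^*$, or $m_n^*-1$ positive bids. The only action of type $+$ is $c^n$. When bidder 1 plays $c^1$, the payoffs of bidders 2 and 3 relative to $\mathbf c$ are as follows.

| | Bidder 3: $+$ | Bidder 3: $0$ | Bidder 3: $-$ |
|---|---|---|---|
| Bidder 2: $+$ | (0, 0) | (0, 0) | (4, 0) |
| Bidder 2: $0$ | (0, 0) | (2, 3) | (2, 0) |
| Bidder 2: $-$ | (0, 5) | (0, 3) | (0, 0) |

Among these profiles, the allocation is $\mathbf m^*$ unless some bidder has type $-$.

**Step 2: a trajectory.** Choose $\beta$ so large that $\beta(1-\alpha)>1$ and $\alpha+\frac{1-\alpha}{1+\beta}\le\alpha'$. Let $\sigma=\frac{\beta(1-\alpha)}{1+\beta}$. Then $1-\sigma\le\alpha'$ and $\beta(1-\sigma-\alpha)=\sigma$.

Take zero priors and a small $\eta>0$, and put $\varepsilon_t=\eta t^{-\sigma}$. In round $t$, assign probabilities as follows.

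- Each action that is not a best response to $\mathbf c$ receives $\eta t^{-\beta(1-\alpha)}$.
- For bidders 2 and 3, type $0$ receives $\varepsilon_t$ and type $-$ receives $2\varepsilon_t$, split equally within the type.
- The action $c^n$ receives the rest.

Then $\mathbf p_t$ converges to $\mathbf c$. The probabilities in the first group are summable, so $R_T(\mathbf m^*)\lesssim T^{1-\sigma}\le T^{\alpha'}$.

**Step 3: GBAs generate this trajectory.** Up to summable errors, bidder 2's three types earn $8\varepsilon_t$, $6\varepsilon_t$, and $0$ relative to $\mathbf c$. Bidder 3's types earn $10\varepsilon_t$, $9\varepsilon_t$, and $0$. Hence each $c^n$ eventually has zero dynamic gap. Types $0$ and $-$ have gaps of order $t^{1-\sigma}$, and all other actions have gaps of order $t$.

Let $\varphi(x)=(1+x)^{-\beta}$. In these three cases, $\varphi(\Delta_t^n(a)/t^\alpha)$ has order $1$, $t^{-\sigma}$, and $t^{-\beta(1-\alpha)}$. These match the assigned probabilities. So the numbers
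$$w_t^n(a)=\frac{p_t^n(a)}{\varphi(\Delta_t^n(a)/t^\alpha)},$$
computed along the trajectory, are bounded above and away from zero.

Fix these numbers. On any history, let bidder $n$ play $a$ with probability proportional to $w_t^n(a)\,\varphi(\Delta_t^n(a)/t^\alpha)$. Some action always has zero gap, so the normalizing sum is bounded above and away from zero. This rule is a GBA with exponent $\alpha$. It is light-tailed because $\beta>1$, and the dynamics are forgiving because $\beta(1-\alpha)>1$. By induction on $t$, it generates the trajectory of Step 2. ∎
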